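# Which Scoring Rules Admit Guru Participation in Liquid Democracy?

Claude

*Autonomous unpublished manuscript*

## Abstract

In liquid democracy with ranked delegations, a delegation rule decides whose ballot each delegating voter adopts, and a voting rule then picks the winner. Guru participation requires that a casting voter never prefers a voter she represents to have abstained. Several delegation rules guarantee this for majority voting on two alternatives. We ask for which voting rules *some* delegation rule guarantees it. The delegation rule may inspect the ballots, but it must use every vote that can reach a casting voter.

We answer this question for all scoring rules with complete strict ballots, a fixed tie-breaking order and at least three alternatives. A suitable delegation rule exists exactly for plurality and for Borda on three alternatives. In both cases it has to inspect the ballots. For Borda it must also sometimes send a voter and those who delegate through her to different gurus. Our two delegation rules run in polynomial time and also satisfy cast participation. Our impossibility results need only acyclic networks in which a single voter names a backup delegate.

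## 1 Introduction

In liquid democracy a voter may cast a ballot or pass her vote to someone else, who may pass it on again. The casting voter at the end of this chain is her *guru*. Since a chain can run into an abstention or a cycle, voters may be asked to rank several delegates. A *delegation rule* then chooses among the available chains.

Kotsialou and Riley (2018) noticed that this choice can make representing someone a disadvantage, and introduced *guru participation* to exclude this. Under majority voting on two alternatives, depth-first delegation violates the property and their breadth-first delegation satisfies it. Under the latter rule, any vote that moves when a voter starts delegating moves to her guru.

With three alternatives, attracting votes can be harmful. A guru may draw votes away from her second favourite and so elect her least favourite. It is natural to hope that a better delegation rule avoids this, particularly since Kotsialou and Riley's definition lets the rule see the ballots, although neither of their rules uses them to choose a chain. We therefore fix the voting rule and ask whether *any* delegation rule gives guru participation.

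We settle this for scoring rules, the standard family of voting rules that satisfy participation in direct elections. Suppose that there are at least three alternatives, that ballots are complete rankings, that ties are broken in a fixed order, and that no usable vote is discarded. The table shows when a delegation rule with guru participation exists. A rule is *confluent* if all votes that reach a voter continue along her chain, and *ballot-blind* if it ignores the contents of the ballots.

| Scoring rule | Some delegation rule | A confluent one | A ballot-blind one |
|---|---|---|---|
| Plurality | yes | yes | no |
| Borda on three alternatives | yes | no | no |
| Every other scoring rule | no | no | no |

The last row includes veto, and Borda on four or more alternatives. The middle row reverses the role of confluence. Confluence is the usual route to guru participation on binary issues, but here the property can be obtained only by giving it up.

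The rest of this section covers earlier work and notation. Sections 2 and 3 describe delegation rules and participation. Section 4 constructs our two delegation rules, Section 5 proves the impossibility results and the classification, and Section 6 concludes.

### 1.1 Related work

Behrens and Swierczek (2015) show that a list of requirements on ranked delegation, including the absence of negative voting weight, is inconsistent. Brill et al. (2022) restate guru participation in terms of voting weights, in a form that implies the original property for binary majority voting. They establish it for all confluent sequence rules and for a minimum-cost branching rule. Utke and Schmidt-Kraepelin (2023) prove a fractional version for the random walk rule, and Colley, Grandi and Novaro (2022) study participation on binary issues with abstentions. In comparison, we consider outcomes among three or more alternatives and quantify over all delegation rules. Harding (2019) also combines ordinal ballots with transitive delegation, in a different model where the choice of delegates depends on partial preferences.

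Tyrovolas, Constantinescu and Elkind (2024) use the ballots to choose among optimal resolutions of a binary issue, in favour of a fixed alternative. Bentert et al. (2022) observe that the most votes an alternative can obtain is determined by reachability. Our rule for plurality builds on this observation.

Both of our rules use breadth-first delegation as a subroutine. Our rule for Borda also compares scores with their average, as Nanson's (1883) rule does. The impossibility proofs exclude alternatives by adding and removing groups of identical voters, a technique from Moulin's (1988) proof of the no-show paradox.

### 1.2 Preliminaries

Let $A$ be a set of $m\ge3$ alternatives. A *ballot* $R$ is a strict linear order $\succ_R$ on $A$, and $\bar R$ is its reverse. We write $abc$ for $a\succ b\succ c$.

A *scoring rule* $f$ has a vector $s_1\ge\dots\ge s_m$ with $s_1>s_m$. Each ballot gives $s_i$ points to the alternative in position $i$, and the highest total wins. Ties are broken by a fixed order on $A$ unless we say otherwise. Positive affine transformations of the vector do not change the rule. *Plurality* has the vector $(1,0,\dots,0)$, and for *Borda* on three alternatives we use $(4,2,0)$.

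An *election* $I$ has finitely many voters. Each of them casts a ballot, delegates by submitting a ranked list of other voters, or abstains. We write $I-j$ for the election in which voter $j$ abstains and nothing else changes.

## 2 Delegation chains and delegation rules

The *delegation graph* has an edge from each delegating voter to each voter on her list, labelled by its rank. A *chain* of voter $k$ is a path without repeated voters from $k$ to a casting voter. The only chain of a casting voter consists of herself.

**Definition 1.** A *delegation rule* $d$ takes an election and selects one chain for every voter who has a chain. The last voter of the selected chain is her *guru*. The profile $d(I)$ contains, for each such voter, the ballot of her guru.

As in Brill et al. (2022), a vote that can be used must be used. Otherwise the problem could be avoided by ignoring all delegations. Three further conditions will be of interest.

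**Definition 2.** A delegation rule

- (a) is *confluent* if every selected chain through a voter $j$ continues as the selected chain of $j$;
- (b) is *ballot-blind* if its selection depends only on the labelled graph and the set of casting voters;
- (c) *respects first choices* if it selects a chain consisting of first choices whenever that chain is among the voter's shortest chains.

*Breadth-first delegation* selects a shortest chain and breaks ties by the lexicographically smallest sequence of ranks. It satisfies all three conditions. Depth-first delegation, which uses the lexicographic order alone, satisfies (b) and (c).

We will direct breadth-first delegation towards particular ballots. For a set $B$ of ballots, a *$B$-chain* is a chain whose last voter casts a ballot in $B$. The *$B$-guru* of $k$ is the last voter of her best $B$-chain in the breadth-first order, or "none" if she has no $B$-chain. These chains can be found in polynomial time: each voter follows her highest-ranked delegate among those one step closer to a ballot in $B$.

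The next lemma adapts Observation 2 and Lemma 2 of Kotsialou and Riley (2018).

**Lemma 1.** *Let $j$ be a casting or delegating voter. If the $B$-guru of $k$ differs between $I$ and $I-j$, then in $I$ both $k$ and $j$ have a $B$-guru, and it is the same voter.*

*Proof.* The $B$-chains of $I-j$ are the $B$-chains of $I$ that avoid $j$. Hence $k$ has a best $B$-chain in $I$, and it passes through $j$. Suppose that its part from $j$ onwards is not the best $B$-chain of $j$, and substitute the latter. The resulting walk is shorter, or equally long and lexicographically smaller. Deleting any cycles gives a better $B$-chain of $k$, a contradiction. ∎

## 3 Participation with three or more alternatives

Given $f$ and $d$, write $F(I)=f(d(I))$. For a casting voter $g$, write $x\succeq_g y$ if $x=y$ or her ballot ranks $x$ above $y$.

**Definition 3.** The pair $(f,d)$ satisfies *guru participation* if
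$$F(I)\succeq_g F(I-j)$$
for every election $I$ and every delegating voter $j$ whose guru in $I$ is $g$. It satisfies *cast participation* if $F(I)\succeq_j F(I-j)$ for every election $I$ and every casting voter $j$.

**Example 1.** Voter $g$ casts $abc$, three voters including $g'$ cast $bac$, and five voters cast $cab$. Voter $j$ lists only $g$, and $j'$ lists only $g'$. Voter $k$ lists $j$ and then $j'$, and one more voter lists only $k$.

Use plurality with breadth-first or depth-first delegation. In $I-j$ the scores of $(a,b,c)$ are $(1,6,5)$, so $b$ wins. In $I$ they are $(4,4,5)$, so $c$ wins. The guru of $j$ is $g$, who prefers $b$ to $c$.

This graph is acyclic, and plurality satisfies participation in direct elections. Thus Theorems 2 and 3 of Kotsialou and Riley (2018) do not hold for all voting rules with that classical property. Their Observation 1 treats a transferred vote like an added one, whereas here the transfer also weakens $b$ against $c$. Their conclusions for binary majority voting are unaffected.

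## 4 Introducing delegation rules that read the ballots

Each of our rules first computes a target alternative, and then selects chains that make the target win.

### 4.1 Widest-reach delegation for plurality

Let $B_x$ be the set of ballots that rank $x$ first. Let $r_x(I)$ be the number of voters, including casting voters, who have a $B_x$-chain.

**Definition 4.** *Widest-reach delegation* takes as its target the alternative $x$ that maximises $r_x(I)$, using the tie-breaking order of $f$. Every voter with a $B_x$-chain receives her best $B_x$-chain. All other voters use ordinary breadth-first delegation.

In Example 1 we have $r(I)=(4,6,5)$. Voter $k$ is therefore sent to her second choice, and $b$ wins whether or not $j$ delegates.

**Theorem 1.** *Widest-reach delegation is confluent and runs in polynomial time. Together with plurality, it satisfies cast and guru participation.*

*Proof.* The running time follows from that of breadth-first search. As shown in the proof of Lemma 1, every final segment of a best $B$-chain is itself best. Also, a voter without a $B_x$-chain cannot reach a voter who has one. These two facts give confluence.

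The target $x$ receives $r_x(I)$ votes and every other $y$ receives at most $r_y(I)$, so $F(I)=x$. Suppose that $F(I-j)\ne x$. Since $r_y(I-j)\le r_y(I)$ for all $y$, we must have $r_x(I-j)<r_x(I)$. Some $B_x$-chain therefore passes through $j$, so $j$ has a $B_x$-chain. Her guru, who is $j$ herself if she casts, ranks $x$ first. ∎

### 4.2 Menu delegation for Borda on three alternatives

Let $A=\{a,b,c\}$, and let $u_R(x)\in\{4,2,0\}$ be the points that ballot $R$ gives to $x$. The six ballots form three pairs $\{R,\bar R\}$. A *menu* is a set containing at most one ballot from each pair, so there are 27 menus.

The menu $M_k(I)$ of voter $k$ contains, for each pair $B=\{R,\bar R\}$, the ballot of her $B$-guru if she has one. It is empty exactly when $k$ has no chain. A casting voter's menu contains only her own ballot.

Table 1 gives each menu $M$ two vectors $h(M)$ and $\ell(M)$, indexed by $(a,b,c)$. For instance, 602/402 means $h=(6,0,2)$ and $\ell=(4,0,2)$. The table is invariant under the *rotation* $a\mapsto b\mapsto c\mapsto a$, which maps each entry to the next one in its row.

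| Menu | $h/\ell$ | Menu | $h/\ell$ | Menu | $h/\ell$ |
|---|---|---|---|---|---|
| abc | 420/420 | bca | 042/042 | cab | 204/204 |
| acb | 402/402 | bac | 240/240 | cba | 024/024 |
| abc, acb | 602/402 | bca, bac | 260/240 | cab, cba | 026/024 |
| abc, bac | 440/540 | bca, cba | 044/054 | cab, acb | 404/405 |
| abc, cab | 404/204 | bca, abc | 440/420 | cab, bca | 044/042 |
| acb, bac | 422/522 | bac, cba | 242/252 | cba, acb | 224/225 |
| abc, acb, bac | 622/522 | bca, bac, cba | 262/252 | cab, cba, acb | 226/225 |
| abc, acb, cab | 604/405 | bca, bac, abc | 460/540 | cab, cba, bca | 046/054 |

*Table 1: The vectors of the menus. The remaining three menus, ∅, {abc, bca, cab} and {acb, bac, cba}, have 222/222.*

Let $\varepsilon_x$ be $0.3$, $0.1$ or $0$ according to whether $x$ is first, second or third in the tie-breaking order. Given a list of menus $(M_k)$, one per voter, put
$$H_x=\varepsilon_x+\sum_k h_x(M_k),\qquad L_x=\varepsilon_x+\sum_k\ell_x(M_k),\qquad \sigma_x=\min(H_x,L_x).$$
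The three numbers $\sigma_x$ are distinct, because their fractional parts differ.

Write $x^+$ for the image of $x$ under the rotation and $x^-$ for its preimage, so that $a^+=b$ and $a^-=c$. Define
$$P_x=H_x-\sigma_{x^-},\qquad Q_x=2L_x-\sigma_{x^-}-\sigma_{x^+}.$$

**Definition 5.** Alternative $x$ *beats* $x^-$ if $P_x>0$ and $Q_x>0$. Otherwise $x^-$ beats $x$.

**Example 2.** Suppose that some voters have the menu $\{abc,acb\}$ and all others have a single ballot. Ignoring ties, $P_a>0$ says that $a$ is ahead of $c$ if the flexible voters all use $abc$. The condition $Q_a>0$ says that the Borda score of $a$ is above average. Without this, no division of the flexible voters can make $a$ win.

We show in turn that one alternative beats both others, that the relation responds correctly to new ballots, and that this alternative can be made the Borda winner.

**Lemma 2.** *For every list of menus, exactly one alternative beats both others.*

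*Proof.* If $x$ has the largest $\sigma_x$, then $H_x,L_x\ge\sigma_x$ gives $P_x,Q_x>0$. If $x$ has the smallest $\sigma_x$, then either $H_x=\sigma_x$ and $P_x<0$, or $L_x=\sigma_x$ and $Q_x<0$. So "$x$ beats $x^-$" holds for some $x$ and fails for another. This excludes both cyclic tournaments on $A$. ∎

We call this alternative the *target*.

**Lemma 3.** *Let $x\succ_R y$ and suppose that $x$ beats $y$. Then $x$ still beats $y$ after either of the following operations:*

- *(a) adding $R$ to a menu that contains neither $R$ nor $\bar R$;*
- *(b) deleting $\bar R$ from a menu.*

*Proof.* For (a), by rotation it suffices to consider $R=abc$ and $R=acb$. In both cases we show that $P_a,Q_a$ do not decrease and that $P_b,Q_b$ do not increase. We also show that $P_c,Q_c$ do not increase for $abc$ and do not decrease for $acb$.

Each ballot can be added to nine menus. Table 2 lists the resulting changes $\Delta H$ and $\Delta L$, read from Table 1. The change in $\sigma_z$ lies between $\Delta H_z$ and $\Delta L_z$ for each $z$. This gives the bounds in the last three columns, all of which have the required sign.

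| Add $abc$ to | $\Delta H$ | $\Delta L$ | $\Delta(P_a,Q_a)\ge$ | $\Delta(P_b,Q_b)\le$ | $\Delta(P_c,Q_c)\le$ |
|---|---|---|---|---|---|
| ∅ | 2, 0, −2 | 2, 0, −2 | 4, 6 | −2, 0 | −2, −6 |
| {bac}, {bca, bac} | 2, 0, 0 | 3, 0, 0 | 2, 6 | −2, −2 | 0, −2 |
| {cab}, {acb}, {acb, bac}, {acb, cab} | 2, 0, 0 | 0, 0, 0 | 2, 0 | 0, 0 | 0, 0 |
| {bca} | 4, 0, −2 | 4, −2, −2 | 6, 10 | −4, −6 | 0, −6 |
| {bca, cab} | 2, −2, −2 | 2, −2, 0 | 2, 6 | −4, −4 | 0, 0 |

| Add $acb$ to | $\Delta H$ | $\Delta L$ | $\Delta(P_a,Q_a)\ge$ | $\Delta(P_b,Q_b)\le$ | $\Delta(P_c,Q_c)\ge$ |
|---|---|---|---|---|---|
| ∅ | 2, −2, 0 | 2, −2, 0 | 2, 6 | −4, −6 | 2, 0 |
| {abc}, {abc, bac} | 2, −2, 2 | 0, −2, 2 | 0, 0 | −2, −6 | 4, 4 |
| {cba}, {cab}, {abc, cab}, {cba, cab} | 2, 0, 0 | 2, 0, 1 | 1, 3 | −2, −2 | 0, 0 |
| {bac} | 2, −2, 2 | 3, −2, 2 | 0, 6 | −4, −8 | 4, 3 |
| {bac, cba} | 0, −2, 0 | 0, −3, 0 | 0, 2 | −2, −6 | 2, 2 |

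*Table 2: The effect of adding a ballot to one menu.*

For (b), suppose that $y$ beats $x$ after the deletion. Since $y\succ_{\bar R}x$, part (a) shows that $y$ still beats $x$ when $\bar R$ is put back, a contradiction. ∎

**Lemma 4.** *Let $x$ be the target. In polynomial time, one can choose from each non-empty menu a ballot that ranks $x$ as high as that menu allows, so that $x$ is the Borda winner of the chosen ballots.*

*Proof.* Put $y=x^-$ and $z=x^+$. Since $x$ beats $y$, we have $P_x>0$ and $Q_x>0$.

We first show that $L_x>\sigma_z$. Since $x$ beats $z$, either $P_z\le0$ or $Q_z\le0$. In the first case $\sigma_z\le H_z\le\sigma_x$, and distinctness gives $\sigma_z<\sigma_x\le L_x$. In the second case $2L_z-\sigma_x\le\sigma_y<2L_x-\sigma_z$, so
$$3\sigma_z\le2L_z+\sigma_z<2L_x+\sigma_x\le3L_x.$$
We have thus obtained
$$H_x-\sigma_y>0,\qquad L_x-\sigma_z>0,\qquad 2L_x-\sigma_y-\sigma_z>0.\tag{1}$$

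Call a ballot *eligible* in a menu if it ranks $x$ as high as that menu allows. For a non-empty menu, let $\mu$ be the coordinatewise minimum of $h$ and $\ell$. We claim that, coordinate by coordinate,
$$\big(h_x-\mu_y,\ \ \ell_x-\mu_z,\ \ 2\ell_x-\mu_y-\mu_z\big)\le\max_{R\text{ eligible}}\big(u_R(x)-u_R(y),\ \ u_R(x)-u_R(z),\ \ 3u_R(x)-6\big),\tag{2}$$
where the maximum is taken separately in each coordinate. For one-ballot menus this is an equality. For the two non-empty menus with 222/222, the left side is zero and the eligible ballot ranks $x$ first. Table 3 covers the remaining menus up to rotation.

| Menu | $x=a$ | $x=b$ | $x=c$ |
|---|---|---|---|
| abc, acb | (4,4,6) ≤ (4,4,6) | (−4,−2,−6) ≤ (−2,2,0) | (2,−2,0) ≤ (2,−2,0) |
| abc, bac | (4,1,6) ≤ (4,2,6) | (0,4,4) ≤ (2,4,6) | (−4,−4,−8) ≤ (−2,−2,−6) |
| abc, cab | (0,2,0) ≤ (4,2,6) | (−2,−4,−6) ≤ (−2,2,0) | (4,2,6) ≤ (4,2,6) |
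| acb, bac | (2,3,6) ≤ (2,4,6) | (−2,0,−2) ≤ (2,4,6) | (0,−2,−2) ≤ (2,−2,0) |
| abc, acb, bac | (4,3,6) ≤ (4,4,6) | (−3,0,−3) ≤ (2,4,6) | (0,−3,−3) ≤ (2,−2,0) |
| abc, acb, cab | (2,4,4) ≤ (4,4,6) | (−4,−4,−8) ≤ (−2,2,0) | (4,1,6) ≤ (4,2,6) |

*Table 3: The two sides of inequality (2).*

The two ballots that rank $x$ second are reverses of each other, so no menu contains both. Hence, if a menu has two eligible ballots, they differ by swapping $y$ and $z$ in adjacent positions. Choose eligible ballots, starting with $y$ below $z$ in every such menu, and then perform these swaps one at a time.

Let $T_w$ be the current Borda score of $w$, and put $S_w=T_w+\varepsilon_w$. The Borda winner is the alternative that maximises $S_w$. Each swap raises $S_y$ by 2 and lowers $S_z$ by 2.

Now sum (2) over the voters, noting that its left side vanishes for empty menus and that $\sigma_w\ge\varepsilon_w+\sum_k\mu_w(M_k)$. Together with (1), this gives:

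- $S_x>S_y$ at the first stage;
- $S_x>S_z$ at the final stage;
- $2S_x>S_y+S_z$ at every stage.

Stop at the last stage with $S_x>S_y$. If it is the final stage, $x$ wins. Otherwise $S_y+2\ge S_x$, and so $T_x-T_y\le2$. The scores are even and their sum is a multiple of 6, so $D=2T_x-T_y-T_z$ is a multiple of 6. The third inequality above gives $D>-1$, which leaves two cases.

If $D\ge6$, then $T_x-T_z\ge4$ and $x$ wins. If $D=0$, then $2\varepsilon_x>\varepsilon_y+\varepsilon_z$, so $\varepsilon_x=0.3$. Now $S_y+2\ge S_x$ forces $T_y\ge T_x$. Thus $T_z\le T_x$ and $S_z<S_x$, and again $x$ wins. ∎

**Definition 6.** *Menu delegation* computes the menus $M_k(I)$ and their target, and chooses ballots as in Lemma 4. If $R$ is chosen for voter $k$, she receives her best $\{R,\bar R\}$-chain.

**Theorem 2.** *Menu delegation runs in polynomial time. Together with Borda on three alternatives, it satisfies cast and guru participation.*

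*Proof.* The menus require three breadth-first searches. By Lemma 4, the rest takes polynomial time and the outcome is the target.

Let $j$ be a casting or delegating voter with a guru in $I$, and suppose that $x=F(I)$ differs from $y=F(I-j)$. By Lemma 1, whenever a voter's entry for a pair $\{R,\bar R\}$ differs between the two elections, her entry in $I$ belongs to $M_j(I)$. So the menus of $I$ arise from those of $I-j$ by operations (a) and (b) of Lemma 3, each for some $R\in M_j(I)$.

Now $y$ beats $x$ in $I-j$, while $x$ beats $y$ in $I$. By Lemma 3, some $R\in M_j(I)$ has $x\succ_R y$. The ballot $R'$ of $j$'s guru ranks $x$ at least as high as $R$ does. If $R'$ ranks $x$ first, then $x\succ_{R'}y$. Otherwise both ballots rank $x$ second. They lie in the same menu, so they are equal, and again $x\succ_{R'}y$. ∎

## 5 Scoring rules versus backup delegates

All our negative results use the same small network. A *fork* has two casting voters $g_b,g_c$, a voter $j_b$ who lists only $g_b$, and a voter $j_c$ who lists only $g_c$. A further voter $k_0$ lists $j_b$ and then $j_c$, and $N-1$ voters list only $k_0$. We call $k_0$ and these $N-1$ voters the *bloc*.

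We combine the fork with *background* voters, who cast ballots and appear on no list. Throughout, the scoring vector is fixed and $N$ is large.

**Observation 1.** *For every $v\in\mathbb R^A$, background voters can create the score differences $N(v_x-v_y)+O(1)$ for all $x,y\in A$ simultaneously.*

Indeed, the $(m-1)!$ ballots that rank $x$ first give $x$ the same lead $\lambda>0$ over every other alternative. Shift $v$ to be non-negative, and take $\lfloor Nv_x/\lambda\rfloor$ copies of these ballots for each $x$. All other voters below will number $O(N)$, so the background can also put chosen alternatives so far behind that they never win.

**Theorem 3.** *Let $f$ be a scoring rule on $m\ge3$ alternatives, with ties broken in any way. If $d$ is ballot-blind or respects first choices, then $(f,d)$ violates guru participation.*

*Proof.* Normalise so that $s_1-s_m=1$. Since $m\ge3$, some two adjacent scores differ by at most $1/2$. Let $R$ put $b$ directly above $c$ in these positions. Let $R'$ put $b$ first and $c$ last. Take a fork and a background in which $c$ leads $b$ by $7N/8+O(1)$ and no other alternative can win.

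Under either assumption on $d$, the gurus of the bloc do not depend on the ballots of $g_b$ and $g_c$. Choose $i\in\{b,c\}$ such that $g_i$ receives at least half of the bloc. Give $R$ to $g_i$ and $R'$ to the other one, and call the election $I$.

In $I$, the bloc gives $b$ at most $3N/4$ more points than $c$, so $c$ wins. In $I-j_i$, the whole bloc uses $R'$ and gives $b$ exactly $N$ more points than $c$, so $b$ wins. But the guru of $j_i$ is $g_i$, who prefers $b$ to $c$. ∎

For arbitrary delegation rules we use a different argument. If $g_b$ and $g_c$ both rank $a$ first, then $a$ must win whenever it wins with one branch of the fork closed. We compare such forced victories with an election in which $a$ cannot win.

**Theorem 4.** *Let $f$ be a scoring rule on $m\ge3$ alternatives whose vector is not that of plurality, with ties broken in any way. If $(f,d)$ satisfies guru participation, then $m=3$, the vector is that of Borda, and $d$ is not confluent.*

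*Proof.* Since $s_2>s_m$, we may normalise so that $s_2=2$ and $s_m=0$. Suppose, for a contradiction, that guru participation holds and that either the vector is not $(4,2,0)$ or $d$ is confluent.

*Parameters.* For positions $i_1<i_2<i_3$, put $p=s_{i_1}-s_{i_2}$ and $q=s_{i_2}-s_{i_3}$. Unless the vector is $(4,2,0)$, we can choose the positions so that $p\ne q$. Indeed, $(1,2,m)$ works if $s_1\ne4$. If $s_1=4$ and $m\ge4$, then $(1,2,3)$ works when $s_3>0$, and $(1,3,m)$ works when $s_3=0$. For the vector $(4,2,0)$ we have $p=q=2$. Set
$$t=\frac2{p+q},\qquad \delta=\frac{|p-q|}{p+q},\qquad \eta=\begin{cases}\delta/2&\text{if }\delta>0,\\-1/2&\text{if }\delta=0.\end{cases}$$
In both cases $\eta<\delta$.

*The election.* Take a fork in which $g_b$ ranks $a$ first, $b$ second and $c$ last. Add a casting voter $e_b$ who puts $b,a,c$ in positions $i_1,i_2,i_3$, respectively. The ballots of $g_c$ and of a further casting voter $e_c$ are obtained from these by exchanging $b$ and $c$.

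Add two groups $G_b,G_c$ of $\lfloor tN\rfloor$ voters each. A member of $G_i$ either abstains or is *active*, in which case she lists only $e_i$. In the election $I$, both groups are active if $p\ge q$, and both abstain if $p<q$.

Define the *lead vector* as
$$\tfrac1N\big(\text{score}(b)-\text{score}(a),\ \text{score}(c)-\text{score}(a)\big).$$
We suppress errors of order $1/N$, since every comparison below has a fixed positive margin. If a fraction $(1+\tau)/2$ of the bloc has guru $g_b$, then the bloc contributes $(1-s_1+\tau,\ 1-s_1-\tau)$. When active, $G_b$ contributes $(tp,-tq)$ and $G_c$ contributes $(-tq,tp)$.

By Observation 1, we can choose the background so that the lead vector in $I$ is
$$(\eta+\tau,\ \eta-\tau),$$
and so that only $a$, $b$ or $c$ can win in any election considered below.

If $\delta>0$, then $\eta>0$. If $\delta=0$, then $d$ is confluent, so the bloc has a single guru and $|\tau|=1$. In either case $\eta+|\tau|\ge|\eta|>0$. Hence
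$$F(I)\in\{b,c\}.\tag{3}$$
The rest of the proof does not use the order of $k_0$'s list, so $b$ and $c$ play symmetric roles.

*Case $p\ge q$.* Obtain $I'$ from $I$ by letting all of $G_b$ abstain. In $I'-j_c$ the bloc can reach only $g_b$, so the lead vector is
$$(\eta+1-tp,\ \eta-1+tq)=(\eta-\delta,\ \eta-\delta).$$
Both entries are negative, so $F(I'-j_c)=a$. The guru of $j_c$ in $I'$ ranks $a$ first, so guru participation gives $F(I')=a$.

Now activate the members of $G_b$ one at a time. Each has guru $e_b$, so $F(I)\succeq_{e_b}a$. Since $e_b$ ranks $c$ below $a$, we get $F(I)\ne c$. The symmetric argument gives $F(I)\ne b$, contradicting (3).

*Case $p<q$.* By (3) and symmetry, assume that $F(I)=b$. Obtain $I'$ by activating the members of $G_b$ one at a time. Guru participation gives $F(I')\succeq_{e_b}b$, and so $F(I')\ne a$.

In $I'-j_b$ the bloc can reach only $g_c$, so the lead vector is
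$$(\eta-1+tp,\ \eta+1-tq)=(\eta-\delta,\ \eta-\delta).$$
Thus $F(I'-j_b)=a$. The guru of $j_b$ in $I'$ ranks $a$ first, so $F(I')=a$, a contradiction. ∎

Every election in the last two proofs has an acyclic graph and chains of at most three edges, and only $k_0$ lists more than one delegate. We can now state the classification.

**Theorem 5.** *Let $f$ be a scoring rule on $m\ge3$ alternatives with a fixed tie-breaking order.*

- *(a) Some delegation rule gives guru participation with $f$ if and only if $f$ is plurality, or $m=3$ and $f$ is Borda.*
- *(b) Some confluent delegation rule does so if and only if $f$ is plurality.*
- *(c) No delegation rule that is ballot-blind or respects first choices does so.*

*Whenever a rule exists in (a) or (b), it can be chosen to run in polynomial time and to satisfy cast participation as well.*

*Proof.* Theorems 1 and 2 provide the rules. Theorem 4 gives the converses in (a) and (b), and Theorem 3 gives (c). ∎

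## 6 Conclusion and future work

We have determined which scoring rules on three or more alternatives can be combined with ranked delegations so that every usable vote counts and guru participation holds. Only plurality and three-alternative Borda qualify. Even for these, a voter's guru must depend on the ballots cast, and an available first choice must sometimes be overruled.

Our classification does not cover voting rules outside the scoring family. A natural next case is maximin on three alternatives, which is Condorcet-consistent and satisfies participation in direct elections under fixed tie-breaking (Moulin 1988; Brandt, Dong and Peters 2024). We do not know whether it admits a delegation rule with guru participation. It would also be useful to know how few first choices need to be overruled under plurality, and how many votes the other scoring rules must discard to regain the property.

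## References

J. Behrens and B. Swierczek. Preferential delegation and the problem of negative voting weight. *The Liquid Democracy Journal*, 3, 2015.

M. Bentert, N. Boehmer, M. Rymar and H. Tannenberg. Who won? Winner determination and robustness in liquid democracy. arXiv:2205.05482, 2022.

F. Brandt, C. Dong and D. Peters. Condorcet-consistent choice among three candidates. arXiv:2411.19857, 2024.

M. Brill, T. Delemazure, A.-M. George, M. Lackner and U. Schmidt-Kraepelin. Liquid democracy with ranked delegations. In *Proceedings of AAAI*, 2022.

R. Colley, U. Grandi and A. Novaro. Unravelling multi-agent ranked delegations. *Autonomous Agents and Multi-Agent Systems*, 36, 2022.

J. Harding. *Incorporating Preference Information into Formal Models of Transitive Proxy Voting*. MSc thesis, University of Amsterdam, 2019.

G. Kotsialou and L. Riley. Incentivising participation in liquid democracy with breadth-first delegation. arXiv:1811.03710, 2018.

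H. Moulin. Condorcet's principle implies the no show paradox. *Journal of Economic Theory*, 45:53–64, 1988.

E. J. Nanson. Methods of election. *Transactions and Proceedings of the Royal Society of Victoria*, 19:197–240, 1883.

G. Tyrovolas, A. Constantinescu and E. Elkind. Unravelling expressive delegations: Complexity and normative analysis. In *Proceedings of AAAI*, 2024.

M. Utke and U. Schmidt-Kraepelin. Anonymous and copy-robust delegations for liquid democracy. In *Advances in Neural Information Processing Systems*, 2023.
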